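# A Short Proof of the Local Limit Theorem for Kernel Estimators of a Discontinuity in a Density or Its Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the $\nu$th derivative of a density be Lipschitz apart from one jump. The main theorem of Huh (2002) gives the weak limit, near the jump, of the rescaled difference of two one-sided kernel estimators. We give a short proof under the original bandwidth conditions, for Lipschitz kernels that vanish at the outer end of their support. Integration by parts yields the mean, and an exact identity reduces the noise to one counting process or one normalized sum. For every $\nu\ge1$ we obtain the stated limit. For $\nu=0$ the stated Brownian limit is incorrect, and the same proof gives the correct limit, a Poisson process with drift. The limit laws of the estimated location and jump size follow if, in addition, the bandwidth satisfies $nh^{2\nu+1}/\log n\to\infty$.

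*Keywords.* Change point, one-sided kernel, Poissonization, two-sided Brownian motion, weak convergence.

*AMS subject classifications.* Primary 62G07, 62G20; Secondary 60F17.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]$ whose $\nu$th derivative jumps at an unknown point $\tau\in(0,1)$. One can locate $\tau$ by estimating $f^{(\nu)}$ from each side and maximizing the difference. Müller (1992), Loader (1996) and Huh and Park (2004) developed this method for regression. Chu and Cheng (1996) and Couallier (1999) studied kernel estimators of a jump in a density. Huh (2002) treated all $\nu\ge0$ in the following model.

(A.1) On $[0,1]$ we have $f^{(\nu)}=g+\Delta_\nu1_{[\tau,1]}$, where $g$ is Lipschitz and $\Delta_\nu>0$. If $\nu\ge1$, then $f^{(\nu-1)}$ is absolutely continuous.

The second sentence says that the lower derivatives do not jump, as is understood in Huh's equation (4.6). We write $f_+$ and $f_-$ for the right and left limits of $f$ at $\tau$.

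Huh's main result, his Theorem 2.1, is a functional limit theorem for the difference of the two estimators near $\tau$. His is the only proof of it that we know. It finds the mean by Taylor expansions on several regions. It finds the covariance by expanding four cross-moments for each configuration of signs and tracking their cancellation. For the Lyapunov condition and tightness it refers to the argument in a manuscript of Huh and Park.

Our proof computes no covariance function and checks no tightness criterion. The difference of the two kernels is a step at the origin plus a Lipschitz function. The step contributes a count of observations. The Lipschitz part contributes an integral, whose supremum is bounded by Fubini's theorem. For odd $\nu$ the step is absent, and for even $\nu$ it dominates. The only limit theorems needed are Lindeberg's theorem and Donsker's theorem for a Poisson process.

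This description also shows that the theorem must be corrected at $\nu=0$, where the count has bounded mean and a Poisson limit. We claim no novelty for that phenomenon. It appears in Chernoff and Rubin (1956) for parametric densities and in Grégoire and Hamrouni (2002) for random design regression. Ferger and Vogel (2015) give a general Poisson limit theorem for the count itself.

The individual tools are also classical. Integration by parts against the empirical process is used by Bickel and Rosenblatt (1973), and Poissonization is due to Kac (1949). For derivative kernels and their sign changes, see Gasser, Müller and Mammitzsch (1985). Our contribution is to combine these tools so that the covariance and tightness calculations disappear.

Section 2 defines the estimators and states the results. Section 3 gives examples that explain where our statements differ from Huh's. Section 4 contains the proofs.

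## 2. Discontinuity Point Estimators

The kernel $K$ and the bandwidth $h=h_n$ satisfy the following conditions.

(A.2) $K\ge0$ vanishes outside $[0,1]$ and is Lipschitz on $[0,\infty)$. Moreover, $K(0)>0$ and $\int K=1$.

(A.3) $h\to0$, $nh^{2\nu+1}\to\infty$ and $nh^{2\nu+3}\to0$.

Huh also requires $K'$ to be Lipschitz, which we do not need. Our (A.2) includes $K(1)=0$. He uses this tacitly in the bound preceding his (4.9), and it cannot be omitted (Example 3.2).

Let $L=pK$, where $p$ is the unique polynomial of degree at most $\nu$ such that
$$
\int_0^1(-u)^lL(u)\,du=\delta_{l,\nu},\qquad 0\le l\le\nu. \tag{2.1}
$$
The left and right equivalent kernels are $K_\nu^-=L$ and $K_\nu^+=(-1)^\nu L$. Huh's assumption (A.4), that $L(0)>0$, is not used in our proof of Theorem 2.1. We shall see later that it always holds.

The right estimator of $f^{(\nu)}(x)$ minus the left estimator is
$$
\widehat\Delta_\nu(x)=\frac{\nu!}{nh^{\nu+1}}\sum_{i=1}^nG\Big(\frac{X_i-x}{h}\Big),
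\qquad
G(u)=\begin{cases}(-1)^\nu L(u),&u>0,\\-L(-u),&u\le0.\end{cases} \tag{2.2}
$$
Put
$$
a=\begin{cases}(nh^{2\nu+1})^{1/(2\nu+1)},&\nu\text{ even},\\(nh^{2\nu+1})^{1/(2\nu)},&\nu\text{ odd},\end{cases}
\qquad b=\frac ha,
$$
and define the local process
$$
\varphi_{n,\nu}(z)=a^{\nu+1}\{\widehat\Delta_\nu(\tau+bz)-\widehat\Delta_\nu(\tau)\}.
$$

For even $\nu$ this process has jumps, so we let $\xrightarrow{\mathcal W}$ denote weak convergence in the Skorokhod space $\mathcal D[-M,M]$. When the limit is continuous, this is equivalent to weak convergence in the uniform norm. For odd $\nu$ the paths are continuous, and it is weak convergence in $\mathcal C[-M,M]$.

Let $W$ be a standard two-sided Brownian motion. Let $\Pi$ be a right-continuous, nondecreasing, two-sided Poisson process of unit rate with $\Pi(0)=0$. Put $\lambda(z)=f_+z$ for $z\ge0$ and $\lambda(z)=f_-z$ for $z<0$.

**Theorem 2.1.** *Assume (A.1)–(A.3). For every $M<\infty$ we have $\varphi_{n,\nu}\xrightarrow{\mathcal W}\varphi_\nu$, where $\varphi_\nu$ is as follows.*

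(i) *If $\nu\ge2$ is even, then*
$$
\varphi_\nu(z)=-\frac{\Delta_\nu}{\nu+1}L(0)|z|^{\nu+1}+\sigma_1W(z),
$$
*where $\sigma_1=2(\nu!)L(0)\sqrt{f_+}$ for $z\ge0$ and $\sigma_1=2(\nu!)L(0)\sqrt{f_-}$ for $z<0$.*

(ii) *If $\nu$ is odd, then*
$$
\varphi_\nu(z)=-\frac{\Delta_\nu}{\nu+1}L(0)|z|^{\nu+1}+zU,
$$
*where $U\sim\mathcal N(0,\sigma_2^2)$ and $\sigma_2^2=(\nu!)^2(f_++f_-)\int_0^1\{L'(u)\}^2du$.*

(iii) *If $\nu=0$, then*
$$
\varphi_0(z)=-\Delta_0K(0)|z|-2K(0)\{\Pi(\lambda(z))-\lambda(z)\}.
$$

Parts (i) and (ii) are Huh's theorem for $\nu\ge1$. Part (iii) replaces his assertion that (i) also holds for $\nu=0$.

In (2.2), an observation equal to $x$ is counted on the left only. Counting it on both sides would change $\varphi_{n,\nu}$ at finitely many points, by $O(a^{\nu+1}/(nh^{\nu+1}))$. This is $o(1)$ for $\nu\ge1$, and it never affects the finite-dimensional distributions.

We next state the consequences for estimation. Let $Q\subset(0,1)$ be a closed interval with $\tau$ in its interior. The supremum of $\widehat\Delta_\nu$ need not be attained, so let $\widehat\tau$ be any estimator with values in $Q$ such that
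$$
\widehat\Delta_\nu(\widehat\tau)\ge\sup_{x\in Q}\widehat\Delta_\nu(x)-o(a^{-\nu-1}),
$$
with a nonrandom tolerance. Maximizing over all of $Q$ calls for a condition that Huh does not impose:

(B) $nh^{2\nu+1}/\log n\to\infty$.

Every bandwidth $h\asymp n^{-\beta}$ allowed by (A.3) satisfies (B). Example 3.3 shows that (A.3) alone is not enough.

**Corollary 2.1.** *Assume (A.1)–(A.3) and (B).*

(i) *If $\nu$ is even, then $n^{1/(2\nu+1)}(\widehat\tau-\tau)$ converges in distribution to the almost surely unique maximizer of $\max\{\varphi_\nu(z-),\varphi_\nu(z)\}$ over $z\in\mathbb R$.*

(ii) *If $\nu$ is odd, then $\sqrt{nh}\,(\widehat\tau-\tau)^\nu\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma_2^2/\{\Delta_\nu L(0)\}^2\big)$.*

**Theorem 2.2.** *Assume (A.1)–(A.3) and (B). Then*
$$
\sqrt{nh^{2\nu+1}}\,\{\widehat\Delta_\nu(\widehat\tau)-\Delta_\nu\}\xrightarrow{\mathcal D}\mathcal N\Big(0,\ (\nu!)^2(f_++f_-)\int_0^1L(u)^2du\Big).
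$$

## 3. Examples

These examples are not used in the proofs.

**Example 3.1 (a jump in the density).** For $\nu=0$, the limit in Theorem 2.1 is
$$
\varphi_0(z)=K(0)\{(f_++f_-)z-2\Pi(\lambda(z))\}.
$$
It has the same mean and covariance as the Brownian limit stated by Huh, so second moments cannot distinguish the two. But for $z>0$ it equals $K(0)(f_++f_-)z$ with probability $e^{-f_+z}$, and it is not Gaussian.

**Example 3.2 (a kernel with $K(1)>0$).** Take $\nu=1$, $f(\tau)>0$ and $K=1_{[0,1]}$, so that $L(u)=6-12u$ on $[0,1]$. Now $G$ jumps at $\pm1$. For fixed $z\ne0$, these jumps add to (4.3) below a centered counting term. That term is asymptotically normal with variance of order $a\to\infty$, so $\varphi_{n,1}(z)$ is not tight.

**Example 3.3 (a very small bandwidth).** Let $\nu\ge1$, and first hold $nh^{2\nu+1}=\kappa$ fixed. Choose $k$ distinct points in a subinterval of $Q\setminus\{\tau\}$ on which $f$ is bounded away from zero. By Lemma 4.1 and the multivariate central limit theorem, the values of $\widehat\Delta_\nu$ at these points converge to independent centered normal variables. Their variances have a positive lower bound that does not depend on $k$. Hence $\sup_Q\widehat\Delta_\nu\to\infty$ in probability.

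By a diagonal argument, this remains true if $\kappa=\kappa_n\to\infty$ slowly enough. Then (A.3) holds, but $\widehat\Delta_\nu(\widehat\tau)\to\infty$ in probability. So the conclusion of Theorem 2.2 fails. That of Corollary 2.1 fails too, since it would imply the former.

## 4. Proofs

Throughout, $n$ is large, and $C$ and $c$ are positive constants that do not depend on $n$. The density $f$ is bounded. By (A.3),
$$
a\to\infty,\qquad nh\to\infty,\qquad a^\nu h\le(nh^{2\nu+3})^{1/2}\to0.
$$

Theorem 2.1 rests on two identities, one for the mean and one for the noise. For $t\ge0$, put
$$
\Psi(t)=\int_0^tL(u)(t-u)^\nu du,
$$
so that $\Psi(t)=L(0)t^{\nu+1}/(\nu+1)+O(t^{\nu+2})$ as $t\to0$.

**Lemma 4.1.** *For $h\le x\le1-h$,*
$$
E\widehat\Delta_\nu(x)=\Delta_\nu\{1-\Psi(|x-\tau|/h)\}+B(x), \tag{4.1}
$$
*where $|B(x)|\le Ch$ and $|B(x)-B(\tau)|\le C|x-\tau|$. Consequently,*
$$
E\varphi_{n,\nu}(z)=-\Delta_\nu a^{\nu+1}\Psi(|z|/a)+O(a^\nu h|z|), \tag{4.2}
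$$
*which tends to $-\Delta_\nu L(0)|z|^{\nu+1}/(\nu+1)$ uniformly on $[-M,M]$.*

**Proof.** By (2.1), $\Psi(t)=1$ for $t\ge1$. Thus $w=\Psi'$ satisfies $\int_0^1w=1$ and $w^{(\nu)}=\nu!L$, and its derivatives of orders $0,\dots,\nu-1$ vanish at $0$ and $1$. Integrating by parts $\nu$ times gives
$$
\begin{aligned}
E\widehat\Delta_\nu(x)&=h^{-\nu}\int_0^1w^{(\nu)}(u)\{(-1)^\nu f(x+hu)-f(x-hu)\}\,du\\
&=\int_0^1w(u)\{f^{(\nu)}(x+hu)-f^{(\nu)}(x-hu)\}\,du.
\end{aligned}
$$
Insert $f^{(\nu)}=g+\Delta_\nu1_{[\tau,1]}$. For almost every $u$, the step contributes $\Delta_\nu1(u>|x-\tau|/h)$ to the last braces. This gives the first term of (4.1). The function $g$ gives $B$, and both bounds on $B$ hold because $g$ is Lipschitz. Taking $x=\tau+bz$ and $x=\tau$ yields (4.2). □

Next, write $G=J1_{(0,\infty)}+H$, where $J=2L(0)$ for even $\nu$ and $J=0$ for odd $\nu$. By (A.2), $H$ is Lipschitz on $\mathbb R$, and $|H'(u)|=|L'(|u|)|$ almost everywhere. Put $Y_i=(X_i-\tau)/h$ and $m=nb$, and define
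$$
N_n(z)=\sum_{i=1}^n\{1(X_i\le\tau+bz)-1(X_i\le\tau)\},\qquad \Lambda_n(z)=EN_n(z),
$$
$$
\xi_n(s)=\frac1{\sqrt{nh}}\sum_{i=1}^n\{H'(Y_i-s)-EH'(Y_i-s)\},\qquad I_n(z)=\int_0^z\xi_n(s/a)\,ds.
$$

**Lemma 4.2.** *We have*
$$
\varphi_{n,\nu}-E\varphi_{n,\nu}=
\begin{cases}
-\nu!\,I_n,&\nu\text{ odd},\\[2pt]
-\nu!\,\{2L(0)\,m^{-1/2}(N_n-\Lambda_n)+a^{-1/2}I_n\},&\nu\text{ even}.
\end{cases} \tag{4.3}
$$
*Moreover, $E|\xi_n(s)|\le C$ for all $s$, and $\sup_nE|\xi_n(s)-\xi_n(0)|\to0$ as $s\to0$.*

**Proof.** For all real $y$ and $t$,
$$
G(y-t)-G(y)=-J\{1(y\le t)-1(y\le0)\}-\int_0^tH'(y-s)\,ds.
$$
Take $y=Y_i$ and $t=z/a$, sum over $i$, and center. This gives
$$
\varphi_{n,\nu}-E\varphi_{n,\nu}=-\nu!\,\frac{a^\nu}{\sqrt{nh^{2\nu+1}}}\Big\{\frac{a}{\sqrt{nh}}\,J(N_n-\Lambda_n)+I_n\Big\}.
$$
The first fraction equals $1$ for odd $\nu$ and $a^{-1/2}$ for even $\nu$. Since $m=nh/a$, (4.3) follows.

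The density of $Y_i$ is at most $Ch$. Hence
$$
E\xi_n(s)^2\le C\|H'\|_2^2,\qquad E\{\xi_n(s)-\xi_n(0)\}^2\le C\|H'(\cdot-s)-H'\|_2^2.
$$
The last norm tends to zero with $s$, because translation is continuous in $L^2$. □

**Proof of Theorem 2.1.** Lemma 4.1 supplies the drift, so it remains to find the limit of (4.3).

*Odd $\nu$.* By Lemma 4.2,
$$
E\sup_{|z|\le M}|I_n(z)-z\xi_n(0)|\le\int_{-M}^ME|\xi_n(s/a)-\xi_n(0)|\,ds\to0.
$$
The summands of $\xi_n(0)$ are independent, centered and bounded by $C/\sqrt{nh}\to0$. Also,
$$
\operatorname{Var}\xi_n(0)=\int H'(u)^2f(\tau+hu)\,du+O(h)\to(f_++f_-)\int_0^1\{L'(u)\}^2du.
$$
Lindeberg's theorem gives $-\nu!\,\xi_n(0)\xrightarrow{\mathcal D}U$, which proves (ii).

*Even $\nu$.* For any $r>0$, Lemma 4.2 gives
$$
E\sup_{|z|\le r}|I_n(z)|\le Cr, \tag{4.4}
$$
so the term $a^{-1/2}I_n$ in (4.3) is negligible.

Extend the sample to an infinite sequence, and let $\eta$ be an independent Poisson variable with mean $n$. Define $\widetilde N_n$ like $N_n$, but from $X_1,\dots,X_\eta$. The two samples differ by $|\eta-n|$ observations, each of which lies within $rb$ of $\tau$ with probability at most $Crb$. Since $E|\eta-n|\le\sqrt n$,
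$$
m^{-1/2}E\sup_{|z|\le r}|\widetilde N_n(z)-N_n(z)|\le Cm^{-1/2}\sqrt n\,rb=Cr\sqrt b\to0. \tag{4.5}
$$
We may therefore replace $N_n$ by $\widetilde N_n$, which has the law of $\Pi\circ\Lambda_n$. The process $m^{-1/2}(\widetilde N_n-\Lambda_n)$ then has the law of $\Pi_m\circ\lambda_n$, where
$$
\Pi_m(s)=\frac{\Pi(ms)-ms}{\sqrt m},\qquad \lambda_n(z)=\frac{\Lambda_n(z)}m=\int_0^zf(\tau+bs)\,ds.
$$
Here $\lambda_n\to\lambda$ uniformly on $[-M,M]$, and $m=n^{2\nu/(2\nu+1)}$.

If $\nu\ge2$, then $m\to\infty$. Donsker's theorem for the Poisson process states that $\Pi_m$ converges weakly to $W$ on every compact interval (Billingsley, 1968, Section 17). Since $W$ is continuous, $\Pi_m\circ\lambda_n\xrightarrow{\mathcal W}W\circ\lambda$. Brownian scaling and symmetry give (i).

If $\nu=0$, then $m=1$. Almost surely, $\Pi$ has no jump at $0$ or $\lambda(\pm M)$. The finitely many jump locations of $\Pi\circ\lambda_n$ in $[-M,M]$ therefore converge to those of $\Pi\circ\lambda$. Thus $\Pi_1\circ\lambda_n\to\Pi_1\circ\lambda$ almost surely in $\mathcal D[-M,M]$, which gives (iii). □

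This completes the proof of the main theorem. Its consequences require, in addition, that $Z_n=(\widehat\tau-\tau)/b$ be tight, a step not supplied in Huh (2002). We use the standard peeling and argmax arguments of Kim and Pollard (1990) and van der Vaart and Wellner (1996, Section 3.2).

**Proof of Corollary 2.1.** *Shape of the mean.* We first show that $w=\Psi'\ge0$ and $L(0)>0$. This is clear for $\nu=0$, so let $\nu\ge1$.

Suppose that $w$ takes nonzero values of alternating sign at $k\ge1$ points of $(0,1)$. Applying the mean value theorem $\nu$ times, with the zeros at the endpoints, shows that $w^{(\nu)}=\nu!\,pK$ alternates at $k+\nu$ points. So $p$ has at least $k+\nu-1$ zeros in $(0,1)$, which forces $k=1$. Since $\int w=1$, we get $w\ge0$.

The case $k=1$ also shows that all $\nu$ zeros of $p$ lie in $(0,1)$, so $L(0)\ne0$. The expansion of $\Psi$ at zero then gives $L(0)>0$. It follows that $\Psi(t)\ge ct^{\nu+1}$ on $[0,1]$, and (4.2) yields
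$$
E\varphi_{n,\nu}(z)\le-c|z|^{\nu+1},\qquad1\le|z|\le a. \tag{4.6}
$$

*Consistency.* Let $P_n$ be the empirical measure and $P$ the law of $X_1$. Since $G$ has bounded variation,
$$
\sup_{x\in Q}|\widehat\Delta_\nu(x)-E\widehat\Delta_\nu(x)|\le Ch^{-\nu-1}\sup_A|P_n(A)-P(A)|,
$$
where $A$ ranges over intervals of length at most $2h$. Fix $\varepsilon\in(0,1)$, and bracket each $A$ by intervals with endpoints on a grid of mesh $\varepsilon h^{\nu+1}$. This costs at most $C\varepsilon$ on the right side and leaves $O(n^2)$ intervals. For each of them, Bernstein's inequality gives
$$
\Pr\{|P_n(A)-P(A)|>\varepsilon h^{\nu+1}\}\le2\exp(-c\varepsilon^2nh^{2\nu+1}).
$$
By (B), the supremum over $Q$ therefore tends to zero in probability. By (4.1), the mean is $\Delta_\nu+O(h)$ at $\tau$ and $O(h)$ for $|x-\tau|\ge h$. Hence $\Pr(|Z_n|\le a)\to1$.

*Tightness.* For $1\le r\le a$, combine (4.3), (4.4), (4.5) and Doob's $L^2$ inequality for $\widetilde N_n-\Lambda_n$ on each side of zero. This gives
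$$
E\sup_{|z|\le r}|\varphi_{n,\nu}(z)-E\varphi_{n,\nu}(z)|\le
\begin{cases}Cr,&\nu\text{ odd},\\C\sqrt r,&\nu\text{ even}.\end{cases}
$$
Since $\varphi_{n,\nu}(Z_n)\ge-o(1)$, (4.6) and Markov's inequality show that
$$
\Pr\{r<|Z_n|\le\min(2r,a)\}\le Cr^{-1/2}.
$$
Summing over $r=2^j$, $j\ge k$, and letting $k\to\infty$ proves that $Z_n$ is tight.

*Passage to the limit.* Almost surely, $\varphi_\nu(z)\to-\infty$ as $|z|\to\infty$. The function $\max\{\varphi_\nu(z-),\varphi_\nu(z)\}$ has an almost surely unique maximizer $Z$, for the following reasons.

- For odd $\nu$, differentiation gives $Z^\nu=U/\{\Delta_\nu L(0)\}$.
- For even $\nu\ge2$ and $f(\tau)>0$, we use Lemma 2.6 of Kim and Pollard (1990). It states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely does not attain its supremum at two points. If $f(\tau)=0$, then $Z=0$.
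- For $\nu=0$, the supremum is a left limit at a jump. The left limits at different jumps are almost surely distinct, because the distances between jumps have continuous laws.

Fix $x$ and $M>|x|$. If $-M\le Z_n\le x$, then
$$
\sup_{[-M,x]}\varphi_{n,\nu}\ge\sup_{[x,M]}\varphi_{n,\nu}-o(1).
$$
The two suprema converge jointly in law by Theorem 2.1, since $\varphi_\nu$ is almost surely continuous at $x$. Apply the portmanteau theorem and let $M\to\infty$, using tightness and the uniqueness of $Z$. We obtain $\limsup\Pr(Z_n\le x)\le\Pr(Z\le x)$. The same argument applies to the event $Z_n\ge x$, so $Z_n\xrightarrow{\mathcal D}Z$.

Finally, $b=n^{-1/(2\nu+1)}$ for even $\nu$, and $b^{-\nu}=\sqrt{nh}$ for odd $\nu$. □

**Proof of Theorem 2.2.** Theorem 2.1 and the tightness of $Z_n$ give $\varphi_{n,\nu}(Z_n)=O_p(1)$. Hence
$$
\sqrt{nh^{2\nu+1}}\{\widehat\Delta_\nu(\widehat\tau)-\widehat\Delta_\nu(\tau)\}=O_p(a^{-1/2}).
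$$
By (4.1), $\sqrt{nh^{2\nu+1}}\{E\widehat\Delta_\nu(\tau)-\Delta_\nu\}=O(\sqrt{nh^{2\nu+3}})\to0$. The remaining term is
$$
\sqrt{nh^{2\nu+1}}\{\widehat\Delta_\nu(\tau)-E\widehat\Delta_\nu(\tau)\}=\frac{\nu!}{\sqrt{nh}}\sum_{i=1}^n\{G(Y_i)-EG(Y_i)\}.
$$
Lindeberg's theorem applies to it exactly as it did to $\xi_n(0)$, with $G$ in place of $H'$. □

## REFERENCES

Bickel, P. J. and Rosenblatt, M. (1973). "On some global measures of the deviations of density function estimates", *The Annals of Statistics*, **1**, 1071–1095.

Billingsley, P. (1968). *Convergence of Probability Measures*, Wiley, New York.

Chernoff, H. and Rubin, H. (1956). "The estimation of the location of a discontinuity in density", *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 19–37.

Chu, C. K. and Cheng, P. E. (1996). "Estimation of jump points and jump values of a density function", *Statistica Sinica*, **6**, 79–95.

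Couallier, V. (1999). "Estimation non paramétrique d'une discontinuité dans une densité", *Comptes Rendus de l'Académie des Sciences, Série I*, **329**, 633–636.

Ferger, D. and Vogel, D. (2015). "Weak convergence of the empirical process and the rescaled empirical distribution function in the Skorokhod product space", arXiv:1506.04324.

Gasser, T., Müller, H. G. and Mammitzsch, V. (1985). "Kernels for nonparametric curve estimation", *Journal of the Royal Statistical Society, Series B*, **47**, 238–252.

Grégoire, G. and Hamrouni, Z. (2002). "Change point estimation by local linear smoothing", *Journal of Multivariate Analysis*, **83**, 56–83.

Huh, J. (2002). "Nonparametric discontinuity point estimation in density or density derivatives", *Journal of the Korean Statistical Society*, **31**, 261–276.

Huh, J. and Park, B. U. (2004). "Detection of a change point with local polynomial fits for the random design case", *Australian and New Zealand Journal of Statistics*, **46**, 425–441.

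Kac, M. (1949). "On deviations between theoretical and empirical distributions", *Proceedings of the National Academy of Sciences*, **35**, 252–257.

Kim, J. and Pollard, D. (1990). "Cube root asymptotics", *The Annals of Statistics*, **18**, 191–219.

Loader, C. R. (1996). "Change point estimation using nonparametric regression", *The Annals of Statistics*, **24**, 1667–1678.

Müller, H. G. (1992). "Change-points in nonparametric regression analysis", *The Annals of Statistics*, **20**, 737–761.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
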